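\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\low}{\operatorname{low}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Multiplier expressions and homogeneous cones]{Lagrange multiplier expressions of lowest degree and homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the ball, the simplex and the set of density matrices, Lagrange multipliers have polynomial expressions whose degree is at most that of the objective. We ask which other constraints have expressions of the same kind, which we call Euler type. For polynomial matrix inequalities with compact feasible sets, we show that such an expression exists exactly when all strictly feasible shifts of the constant term give equivalent constraints. No convexity is assumed, yet these shifts must form a translate of a homogeneous convex cone. This leads to a normal form, which is quadratic except for scalar weighted homogeneous terms on the diagonal. For linear matrix inequalities, we obtain precisely the matrix realizations of homogeneous cones, and one formula gives the multiplier for all of them.
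\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a polynomial and $G$ a symmetric $m$-by-$m$ matrix polynomial in $x=(x_1,\dots,x_n)$. We are concerned with the problem
\begin{equation}\label{mpo}
\left\{\begin{array}{rl}
\min & f(x)\\
\mathit{s.t.} & G(x)\succeq 0,
\end{array}\right.
\end{equation}
whose feasible set is written as $K$. Its Karush-Kuhn-Tucker (KKT) equations are
\begin{equation}\label{kkt}
\nabla f(x)=\nabla G(x)^*[\Lambda],\qquad G(x)\Lambda=0.
\end{equation}
Here $\nabla G(x)[v]=\sum_i v_i\,\partial G/\partial x_i$, and $\nabla G(x)^*$ is the adjoint map.

Huang, Nie, Wang and Xie \cite{HNWX} showed that if $G$ is nondegenerate at every complex point, then there are linear maps $L_1(x)$, $L_2(x)$, polynomial in $x$, such that
\begin{equation}\label{iden}
\Lambda=L_1(x)\,\nabla G(x)^*[\Lambda]+L_2(x)\,[G(x)\Lambda]
\qquad\text{for all } x \text{ and } \Lambda .
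\end{equation}
This is their equation $L(x)P(x)=I$. Every solution of \eqref{kkt} then has $\Lambda=\Theta(x):=L_1(x)\nabla f(x)$. The matrix $\Theta$ is called a Lagrange multiplier expression (LME), and it is used in \cite{HNWX} to build tight Moment-SOS relaxations. For scalar constraints, the construction is due to Nie \cite{Nie}.

The starting order of these relaxations grows with $\deg\Theta$. When $K$ is compact, $L_1$ cannot be constant, so the best case is $\deg L_1=1$. It gives $\deg\Theta\le\deg f$. This case is known to occur for the simplex, the hypercube and the ball \cite{Nie}. It also occurs for quantum measurements and channels, through the Holevo-Yuen-Kennedy-Lax conditions and their extension by Coutts, Girard and Watrous \cite{CGW}, who remark that their formula appears to be special to channels. In these examples $L_2$ is constant. For instance, for the ball $1-x^Tx\ge0$, the identity \eqref{iden} is Euler's identity for $x^Tx$. We therefore say that $G$ has an LME of \emph{Euler type} if \eqref{iden} holds with
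\[
\deg L_1\le 1\quad\text{and}\quad L_2 \text{ constant}.
\]
Neither term of \eqref{iden} then has degree above $\deg G$. For scalar inequalities, and whenever the leading form of $G$ has a nonzero squarefree determinant, the condition on $L_2$ can be dropped (Proposition~\ref{pr:L2}).

Beyond such examples, \cite{Nie} gives a degree bound for polyhedra, and \cite{HNWX} reports degrees computed for random data. To the best of our knowledge, the following inverse question has not been considered, even for scalar constraints:
\begin{center}
\emph{Which constraints have an LME of Euler type?}
\end{center}

\subsection*{Contributions}
We answer this question for compact feasible sets, in all sizes and degrees. The answer is expressed through the set of strictly feasible shifts
\begin{equation}\label{Omega}
\Omega=\{B:\ G(x)+B\succ0\ \text{for some } x\in\re^n\}.
\end{equation}
Our results are as follows.
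\begin{itemize}
\item[i)] An LME of Euler type exists if and only if $0\in\Omega$ and every $G+B$ with $B\in\Omega$ is obtained from $G$ by a congruence and an affine change of variables. In that case $\Omega$ is a translate of a homogeneous convex cone, although $K$ need not be convex (Theorem~\ref{th:rigid}).
\item[ii)] After a congruence and a polynomial change of variables, such a $G$ has a normal form that is quadratic except for scalar weighted homogeneous terms on the diagonal. Each normal form has an LME of Euler type (Theorem~\ref{th:normal}).
\item[iii)] A linear matrix inequality has an LME of Euler type if and only if the positive definite matrices orthogonal to its coefficients $A_1,\dots,A_n$ form a cone that is homogeneous under congruences. Every homogeneous cone occurs, and we give the multiplier in closed form (Theorem~\ref{th:lmi}).
\item[iv)] The polytopes that qualify are the products of simplices. The matrix completion problems that qualify are those whose graph has no induced path or cycle on four vertices (Corollary~\ref{co:graph}).
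\end{itemize}

The theory of homogeneous cones that we use is Vinberg's \cite{Vin61,Vin63}. Their matrix realizations are studied in \cite{Chua,Ishi,TV}, where the cone is given in advance. Here convexity and homogeneity have to be derived from \eqref{iden}. Reading such an identity as the openness of an orbit is a standard idea from singularity theory, and the case $m=1$ of ii) is an elementary global relative of Saito's theorem \cite{Saito}. Our proof of convexity borrows the cosmological time function of Lorentzian geometry \cite{AGH} and the constant eigenvalue argument used for isoparametric hypersurfaces.

Section~\ref{sc:pre} collects the background. Section~\ref{sc:euler} gives the first properties of LMEs of Euler type. Section~\ref{sc:class} states the classification, and Section~\ref{sc:proof} proves it. Section~\ref{sc:lmi} treats linear matrix inequalities. Section~\ref{sc:dis} discusses what remains open.

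\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
To treat several constraints at once, we fix a subalgebra $\mc M\subseteq\re^{m\times m}$ that contains $I$ and is closed under transposition. Let $\mc S$ be its symmetric part. Both $G(x)$ and $\Lambda$ lie in $\mc S$, as does $B$ in \eqref{Omega}. Thus $L_1(x):\re^n\to\mc S$ and $L_2(x):\mc M\to\mc S$. The setting of \cite{HNWX} is $\mc M=\re^{m\times m}$, and diagonal matrices give scalar inequalities. Block diagonal and complex Hermitian constraints are also included.

The inner product is $\langle X,Y\rangle=\tr(X^TY)$. For a subspace $\mc A\subseteq\mc S$, its orthogonal complement in $\mc S$ is $\mc A^\perp$, and $\mc A_{++}$ is its set of positive definite elements. We write
\[
Z\bullet X=ZX+XZ^T .
\]
Two matrix polynomials $G,G'$ are \emph{equivalent} if $G'(\gamma x)=UG(x)U^T$ for an invertible affine map $\gamma$ and an invertible $U\in\mc M$. A polynomial $F(s)$ is \emph{weighted homogeneous} if $\nabla F(s)^TDs=F(s)$ for a positive diagonal matrix $D$. It is \emph{positive definite} if $F(s)>0$ for $s\neq0$.

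A \emph{polynomial change of variables} is a polynomial map with a polynomial inverse. Suppose all coordinates carry positive weights. Then a polynomial map that preserves weights and has an invertible linear part is a polynomial change of variables, because it can be inverted one weight at a time, starting from the lowest.

\subsection{Homogeneous cones}
An open convex cone is \emph{homogeneous} if its linear automorphisms act transitively on it. We call a Lie subalgebra $\mc T\subseteq\mc M$ a \emph{Cholesky algebra} if it contains $I$, its elements are upper triangular in one orthonormal basis of $\re^m$, and the space
\[
\mc A=\{Z+Z^T: Z\in\mc T\}
\]
satisfies
\begin{equation}\label{chol}
Z^TY+YZ\in\mc A\qquad (Z\in\mc T,\ Y\in\mc A).
\end{equation}
With $\mc L=\mc A^\perp$, condition \eqref{chol} says that $Z\bullet\mc L\subseteq\mc L$. An upper triangular $Z$ is determined by $Z+Z^T$. Every homogeneous cone without lines is linearly isomorphic to $\mc A_{++}$ for some Cholesky algebra \cite{Ishi}.

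The next lemma is the normal decomposition of \cite{Vin63,Ishi}. We include a proof.

\begin{lem}\label{lm:block}
A Cholesky algebra $\mc T$ contains nonzero orthogonal projections $E_1,\dots,E_r$ with sum $I$ such that
\[
\mc T=\bigoplus_{i}\re E_i\ \oplus\ \bigoplus_{i\ne j}\mc T_{ij},\qquad \mc T_{ij}=E_i\mc TE_j .
\]
\end{lem}

\begin{proof}
We work in the basis where $\mc T$ is triangular. Suppose $\dim\mc T\ge2$, and choose $0\ne Z_0\in\mc T$ with zero first column. The matrices $e^{tZ_0^T}e^{tZ_0}$, $t\in\re$, lie in $\mc A$ by \eqref{chol}. They are unbounded, and their $(1,1)$ entry is $1$. A normalized limit gives $0\neq Z\in\mc T$ with $Z+Z^T\succeq0$ and $Z_{11}=0$.

For $t\ge0$ the matrices $e^{-tZ}$ have operator norm at most one. Since $Z$ has real eigenvalues, they converge as $t\to\infty$ to a projection $E$ onto $\ker Z$ of norm one. So $E$ is an orthogonal projection different from $0$ and $I$. It is upper triangular, hence diagonal, and $E=E^TE\in\mc A$. Therefore $E\in\mc T$.

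Now take a longest decomposition $I=E_1+\dots+E_r$ into nonzero diagonal projections in $\mc T$. Since $\mc T$ is stable under the commutators with all $E_k$, it contains $E_i\mc TE_j$ for $i\ne j$. Since $\mc A$ is stable under $Y\mapsto E_i\bullet Y$, it contains $E_i\mc AE_i$, and so $E_i\mc TE_i\subseteq\mc T$. The latter is a Cholesky algebra on the range of $E_i$. By the first part and maximality, it equals $\re E_i$.
\end{proof}

An index $j$ is called \emph{initial} if $\mc T_{ij}=0$ for all $i\ne j$, that is, $\mc TE_j=\re E_j$.

\subsection{Algebraic groups}
Let $\Gamma$ be a real linear algebraic group, with identity component $\Gamma^0$. We use two standard facts.
\begin{itemize}
\item[(G1)] $\Gamma^0=T\cdot C$, where $C$ is a compact subgroup and $T$ is a connected Lie subgroup that is triangular in some real basis \cite{Vin61}.
\item[(G2)] The Lie algebra of $\Gamma$ contains the semisimple and nilpotent parts of its elements \cite[\S4]{Borel}.
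\end{itemize}

\section{Multiplier expressions of Euler type}\label{sc:euler}

Pair \eqref{iden} with $H\in\mc S$, and put $\xi=L_1^*H$ and $Z=\frac12(L_2^*H)^T$. Since $\Lambda$ is arbitrary, we get
\begin{equation}\label{dual}
H=\nabla G(x)[\xi(x)]+Z(x)\bullet G(x).
\end{equation}
Conversely, solutions of \eqref{dual} for $H$ in a basis of $\mc S$ define $L_1$ and $L_2$. This proves the following.

\begin{lem}\label{lm:dual}
$G$ has an LME of Euler type if and only if, for each $H\in\mc S$, equation \eqref{dual} has a solution with $\xi$ affine and $Z\in\mc M$ constant.
\end{lem}

Equation \eqref{dual} also shows that $L_1$ cannot be constant when $K$ is nonempty and compact. Otherwise $H=I$ gives a constant vector $\xi$ such that $\nabla G(x)[\xi]$ is positive definite on $\ker G(x)$ for every $x$. Then $\xi\neq0$, because $K$ has boundary points. Moreover, $x+t\xi\in K$ for each $x\in K$ and small $t>0$. This is impossible at a maximizer of $\xi^Tx$.

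The requirement that $L_2$ be constant is usually no restriction.

\begin{prop}\label{pr:L2}
Let $\mc M$ consist of all block diagonal matrices with given block sizes. Suppose the leading form of each block of $G$ has a nonzero determinant, and its cofactors have no common nonconstant factor. If \eqref{iden} holds with $\deg L_1\le1$, then $G$ has an LME of Euler type.
\end{prop}

The leading form is the homogeneous part of top degree. The hypothesis holds for nonzero blocks of size one. It also holds when the determinant of the leading form is nonzero and squarefree.

\begin{proof}
We keep $\xi$ in \eqref{dual} and modify $Z$ in each block separately. Consider one block, of degree $d$ and with leading form $\hat G$. Suppose $Z$ has degree $k\ge1$ and leading form $\hat Z$. Since $H-\nabla G[\xi]$ has degree at most $d$, we have $\hat Z\bullet\hat G=0$. So the rational matrix $S=\hat G^{-1}\hat Z$ is skew-symmetric.

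Write $S=S_0/h$ in lowest terms, and suppose $p$ is an irreducible factor of $h$. Over the fraction field of $\re[x]/(p)$, the matrix $S_0$ is nonzero and skew-symmetric, so its rank is at least two. Also $\hat GS_0=0$ over this field. Hence $p$ divides all cofactors of $\hat G$, a contradiction.

Thus $S$ is polynomial, and homogeneous of degree $k-d$. The matrix $Z-GS$ has degree less than $k$ and still solves \eqref{dual}. We repeat until $Z$ is constant.
\end{proof}

\section{The classification}\label{sc:class}

\subsection{Rigidity, convexity and the normal form}

\begin{theorem}\label{th:rigid}
Suppose $K$ is nonempty and compact.
\begin{itemize}
\item[(i)] $G$ has an LME of Euler type if and only if $0\in\Omega$ and $G+B$ is equivalent to $G$ for every $B\in\Omega$.
\item[(ii)] In that case, there are a point $x^*$ with $G(x^*)\succ0$ and a subspace $\mc L\subseteq\mc S$ such that
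\begin{equation}\label{cone}
\Omega=-G(x^*)+\mc L+\mc S_{++}.
\end{equation}
The cone $\mc L+\mc S_{++}$ is homogeneous. For $\mc A=\mc L^\perp$, the cone $\mc A_{++}$ is nonempty, and the congruences by elements of $\mc M$ that preserve $\mc A$ act transitively on it.
\end{itemize}
\end{theorem}

We now describe the normal forms. Let $\mc T$ be a Cholesky algebra, with $\mc A$, $\mc L$ and $E_1,\dots,E_r$ as in Section~\ref{sc:pre}. The variables are $l\in\mc L$, $y=(y_1,\dots,y_r)$ and $s=(s_1,\dots,s_r)$, where each $y_i$ and $s_i$ is a possibly empty vector. A \emph{normal form} is a matrix polynomial
\begin{equation}\label{normal}
I+l-Q(y)-\sum_{i=1}^rF_i(s_i)E_i
\end{equation}
with the following properties.
\begin{itemize}
\item[(a)] $Q$ is a homogeneous quadratic map into $\mc S$, and $\tr(E_iQ(y))$ is a positive definite form in $y_i$ alone. For each $Z\in\mc T$ there is a linear map $\rho(Z)$ with $\nabla Q(y)[\rho(Z)y]=Z\bullet Q(y)$.
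\item[(b)] Each $F_i$ is weighted homogeneous and positive definite. If $i$ is not initial, then $s_i$ is empty and $F_i=0$.
\end{itemize}

\begin{theorem}\label{th:normal}
Suppose $K$ is nonempty and compact, and $G$ has an LME of Euler type. Then a constant congruence and a polynomial change of variables bring $G$ to a normal form. Conversely, every normal form has a nonempty compact feasible set and an LME of Euler type.
\end{theorem}

Both theorems are proved in Section~\ref{sc:proof}.

\begin{example}
(i) Let $\mc T$ consist of all upper triangular matrices. Then $\mc L=0$, $E_i=e_ie_i^T$, and only the index $1$ is initial. For a rectangular matrix variable $R$ and any positive definite weighted homogeneous $F$, the matrix
\[
I-RR^T-F(s)\,e_1e_1^T
\]
is a normal form, with $\rho(Z)R=ZR$. Its feasible set is nonconvex whenever $\{F\le1\}$ is.

(ii) Compactness is needed. Let $G(x)=J+xx^T$ with $J=\diag(1,-1)$. Then \eqref{dual} holds with $\xi=-Zx$ and $H=Z\bullet J$, and every $H$ has this form. But $\Omega$ consists of all $B$ for which $J+B$ has a positive eigenvalue, so it is not convex.
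\end{example}

Let $\mathrm{QM}[G]$ be the quadratic module generated by the polynomials $u^TGu$, $u\in\re[x]^m$.

\begin{cor}\label{co:arch}
Suppose $K$ is nonempty and compact, and $G$ has an LME of Euler type.
\begin{itemize}
\item[(i)] For each $B\in\mc S$, either $G(x)+B\succ0$ has a solution, or there is $0\ne Y\succeq0$ with $\langle Y,G(x)+B\rangle\le0$ for all $x$.
\item[(ii)] $\mathrm{QM}[G]$ is Archimedean.
\end{itemize}
\end{cor}

\begin{proof}
(i) If $B\notin\Omega$, separate it from the convex set $\Omega$, whose closure contains $-G(x)+X$ for all $x$ and all $X\succeq0$ in $\mc S$.

(ii) We may assume that $G$ is \eqref{normal}. The polynomials $p$ with $c\pm p\in\mathrm{QM}[G]$ for some $c\in\re$ form a ring. The inequality $\tr G\ge0$ involves only $(y,s)$ and defines a compact set in these variables. By Schm\"udgen's theorem \cite{Sch}, the quadratic module of a single such inequality is Archimedean, so the ring contains $\re[y,s]$. For a unit vector $u$, both $u^TGu$ and $\tr G-u^TGu$ lie in $\mathrm{QM}[G]$. So the ring contains the entries of $G$, and hence those of $l$.
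\end{proof}

For $\mc M=\re^{m\times m}$, the hypotheses of the tightness theorem \cite[Theorem~4.2]{HNWX} therefore hold for every objective $f$.

\subsection{Scalar inequality constraints}
Here no assumption on $L_2$ is needed, and the feasible set splits as a Cartesian product.

\begin{cor}\label{co:scalar}
Let $\mc M$ be the diagonal matrices and let $G=\diag(g_1,\dots,g_m)$, with all $g_j\neq0$. Suppose $K$ is nonempty and compact, and \eqref{iden} holds with $\deg L_1\le1$. Then there are a partition $J_1,\dots,J_r$ of $\{1,\dots,m\}$, constants $c_j>0$ and a polynomial change of variables such that
\[
c_jg_j=1+l_j-F_i(s_i)\quad(j\in J_i),\qquad \sum_{j\in J_i}l_j=0,
\]
where each $F_i$ is weighted homogeneous and positive definite.
\end{cor}

\begin{proof}
Apply Proposition~\ref{pr:L2} and Theorem~\ref{th:normal}. Since $\mc M$ is commutative, $\mc T=\mc A$ is spanned by the $E_i$, which define the partition. The component of $Q(y)$ in $\mc L$ can be absorbed into $l$. The remaining component is $\sum_i\tr(E_iQ)E_i/\tr E_i$. Its $i$th term depends only on $y_i$ and can be absorbed into $F_iE_i$.
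\end{proof}

\section{Proof of the classification}\label{sc:proof}

Throughout this section $K$ is nonempty and compact. The proof has three steps.
\begin{description}
\item[{\rm Step 1.}] We integrate \eqref{dual} to a group that acts transitively on $\Omega$.
\item[{\rm Step 2.}] We show that $\Omega$ is a translate of a convex cone, by studying the largest value of $\det(G(x)+B)$ on the shifted feasible set.
\item[{\rm Step 3.}] We pass to a triangular subgroup and read off the normal form from its weights.
\end{description}

\subsection{Step 1: a transitive group}
Let $\Gamma$ be the set of triples $g=(\gamma,U,H)$, with $\gamma$ an invertible affine map of $\re^n$, $U\in\mc M$ invertible and $H\in\mc S$, such that
\[
G(\gamma x)+H=UG(x)U^T\quad\text{for all }x.
\]
Each $g$ acts on $\re^n$ by $\gamma$, on $\re^m$ by $U$, and on $\mc S$ by $g\cdot B=UBU^T+H$. Under composition, $\Gamma$ is a real algebraic group of linear maps of $\re^{n+1}\oplus\re^m\oplus(\mc S\oplus\re)$. With $K_B=\{x:G(x)+B\succeq0\}$, we have
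\begin{equation}\label{equiv}
G(\gamma x)+g\cdot B=U(G(x)+B)U^T,\qquad \gamma K_B=K_{g\cdot B}.
\end{equation}
In particular, $\Gamma$ preserves the open set $\Omega$. The orbit $\Gamma\cdot0$ consists of those $B$ for which $G+B$ is equivalent to $G$.

The Lie algebra $\mathfrak g$ of $\Gamma$ consists of the triples $(\xi,Z,H)$, with $\xi$ affine, such that
\begin{equation}\label{lie}
\nabla G(x)[\xi(x)]+H=Z\bullet G(x).
\end{equation}
By Lemma~\ref{lm:dual}, $G$ has an LME of Euler type if and only if every $H$ occurs in \eqref{lie}. This holds if and only if $\Gamma\cdot0$ is open. The ``if'' part of Theorem~\ref{th:rigid}(i) follows.

From now on, assume that $G$ has an LME of Euler type. Then $-\epsilon I\in\Gamma\cdot0$ for small $\epsilon>0$. So $K_{-\epsilon I}\ne\emptyset$ and $0\in\Omega$.

\begin{lem}\label{lm:cpt}
Every $K_B$ is compact.
\end{lem}

\begin{proof}
Choose $(\xi,Z,-I)\in\mathfrak g$, and let $g_t$ be its one-parameter group. Then
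\[
B(t):=g_t\cdot0=-\int_0^te^{\tau Z}e^{\tau Z^T}d\tau .
\]
Each $K_{B(t)}$ is an affine image of $K$, so it is nonempty and compact. For $t\ge0$ it is contained in $K$, so $0\preceq-B(t)\preceq G(x)$ for some $x\in K$. Hence $\int_0^\infty\|e^{\tau Z}\|^2d\tau<\infty$, and all eigenvalues of $Z$ have negative real part. Let $c$ bound the operator norm of $e^{\tau Z}$ for $\tau\ge0$. Then $B(-t)\succeq c^{-2}tI$ for $t\geq 0$. Every $K_B$ is therefore contained in some $K_{B(-t)}$.
\end{proof}

\begin{lem}\label{lm:trans}
$\Gamma^0$ acts transitively on $\Omega$, and the stabilizer of $0$ in $\Gamma$ is compact.
\end{lem}

\begin{proof}
Let $g_k=(\gamma_k,U_k,B_k)\in\Gamma$ with $B_k=g_k\cdot0\to B\in\Omega$. We claim that a subsequence converges in $\Gamma$. The compact set $K$ contains a ball. For large $k$, the sets $\gamma_kK=K_{B_k}$ contain a common ball and lie in the compact set $K_{B+I}$. So $\gamma_k$ and $\gamma_k^{-1}$ are bounded. Choose $x_0,x_1$ with $G(x_0)\succ0$ and $G(x_1)+B\succ0$. The equations
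\[
U_kG(x_0)U_k^T=G(\gamma_kx_0)+B_k,\qquad
U_k^{-1}(G(x_1)+B_k)U_k^{-T}=G(\gamma_k^{-1}x_1)
\]
show that $U_k$ and $U_k^{-1}$ are bounded. This proves the claim.

It follows that the stabilizer is compact and that the open orbit $\Gamma^0\cdot0$ is closed in $\Omega$. Finally, $\Omega$ is connected, since any two of its points are joined by segments in $\Omega$ to a large multiple of $I$.
\end{proof}

This completes the proof of Theorem~\ref{th:rigid}(i).

\subsection{Step 2: convexity}
For $B\in\Omega$, define
\begin{equation}\label{phi}
\phi(B)=\max_{x\in K_B}\log\det(G(x)+B)
=\sup\{\log\det X:\ X\in\mc S_{++},\ B-X\in\Omega\}.
\end{equation}
By Lemma~\ref{lm:cpt}, the maximum is attained, and each set $\{\phi\ge c\}$ is closed in $\mc S$. By \eqref{equiv}, $\phi(g\cdot B)=\phi(B)+2\log|\det U|$. The orbit map $\Gamma\to\Omega$ is a surjective submersion, so $\phi$ is smooth.

Let $x$ be any maximizer for $B$, and put $X=G(x)+B\succ0$. The function $B'\mapsto\phi(B')-\log\det(G(x)+B')$ has a local minimum at $B$. Hence
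\begin{equation}\label{R}
\nabla\phi(B)=X^{-1},\qquad R(B):=B-\nabla\phi(B)^{-1}=-G(x).
\end{equation}
The map $R:\Omega\to\mc S$ is smooth. Since $\gamma x$ is a maximizer for $g\cdot B$, we have $R(g\cdot B)=g\cdot R(B)$. So the differentials $DR(B)$, $B\in\Omega$, are all similar to each other.

\begin{lem}\label{lm:hess}
The Hessian $\nabla^2\phi(B)$ is negative semidefinite, and its kernel is the range of $DR(B)$.
\end{lem}

\begin{proof}
For $0<t\le1$, let $B_t=B-(1-t)X=tB+(1-t)R(B)$. Then $G(x)+B_t=tX$, so $B_t\in\Omega$. For any $x'\in K_{B_t}$, Minkowski's determinant inequality gives
\[
\det(G(x')+B_t)^{1/m}+(1-t)(\det X)^{1/m}\le\det(G(x')+B)^{1/m}\le(\det X)^{1/m}.
\]
So $x$ is also a maximizer for $B_t$. Thus
\[
R\big(tB+(1-t)R(B)\big)=R(B)\qquad(B\in\Omega).
\]
Differentiating in $B$, we get
\begin{equation}\label{ricc}
DR(B_t)\circ\big(t\,\mathrm{id}+(1-t)DR(B)\big)=DR(B).
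\end{equation}

Consider the inner product $\langle H,H'\rangle_B=\tr(X^{-1}HX^{-1}H')$ on $\mc S$. By \eqref{R},
\begin{equation}\label{selfadj}
\langle DR(B)H,H'\rangle_B=\langle H,H'\rangle_B+\langle\nabla^2\phi(B)H,H'\rangle .
\end{equation}
So $DR(B)$ is self-adjoint for this inner product. Let $\kappa$ be one of its eigenvalues. By \eqref{ricc}, for $t$ near $1$ the number
\[
\frac{\kappa}{t+(1-t)\kappa}
\]
is an eigenvalue of $DR(B_t)$, and hence of $DR(B)$. It must be independent of $t$, so $\kappa\in\{0,1\}$. Therefore $DR(B)$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_B$, and the lemma follows from \eqref{selfadj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}(ii)]
Consider the pairs $(B,B')\in\Omega\times\Omega$ whose segment lies in $\Omega$. They form a nonempty open set. On each such segment, $\phi\ge\min\{\phi(B),\phi(B')\}$ by Lemma~\ref{lm:hess}. Since the sets $\{\phi\ge c\}$ are closed in $\mc S$, this set of pairs is also closed in $\Omega\times\Omega$. Hence $\Omega$ is convex and $\phi$ is concave.

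Let $\mc L=\{H:\Omega+\re H=\Omega\}$ and $\mc A=\mc L^\perp$. By the second formula in \eqref{phi}, $\phi$ is invariant under translations by $\mc L$. So $\nabla\phi(B)\in\mc A_{++}$ and $\mc L\subseteq\ker\nabla^2\phi(B)$.

We show that this inclusion is an equality. The kernel has a constant dimension $k$. By the constant rank theorem, each nonempty fibre $\{\nabla\phi=Y\}$ is a $k$-dimensional submanifold without boundary. The fibre is also the set of maximizers of $\phi-\langle Y,\cdot\rangle$, so it is convex. It is closed in $\mc S$, because $\phi$ is bounded on its bounded subsets. Hence it is an affine subspace. Its direction space lies in $\mc L$, since $\Omega$ is open and convex. So $k\le\dim\mc L$.

Thus $DR(B)$ has range $\mc L$ for every $B$. Also $R(B+l)=R(B)+l$ for $l\in\mc L$. If $x^*$ is a maximizer for $B=0$, it follows that
\begin{equation}\label{vertex}
R(\Omega)=-G(x^*)+\mc L .
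\end{equation}
Since $B-R(B)\succ0$, this gives the inclusion ``$\subseteq$'' in \eqref{cone}. The other inclusion follows from the definitions of $\Omega$ and $\mc L$.

For $(\gamma,U,H)\in\Gamma$, we have $U\mc LU^T=\mc L$. The group $\Gamma$ preserves \eqref{vertex}, so it acts linearly and transitively on the cone $(\mc L+\mc S_{++})/\mc L$. This cone does not contain $0$, as $\mc A_{++}\neq\emptyset$. Linear shears in the direction of $\mc L$ are therefore transitive on each coset of $\mc L$ in $\mc L+\mc S_{++}$. So $\mc L+\mc S_{++}$ is homogeneous.

Finally, $\nabla\phi(g\cdot B)=U^{-T}\nabla\phi(B)U^{-1}$, so it remains to show that $\nabla\phi$ maps onto $\mc A_{++}$. Given $Y\in\mc A_{++}$, put $B=Y^{-1}-G(x^*)$. If $X\succ0$ and $B-X\in\Omega$, then \eqref{cone} gives $\tr(YX)<m$, and hence $\det X<\det Y^{-1}$. So $x^*$ is a maximizer for $B$, and $\nabla\phi(B)=Y$.
\end{proof}

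\subsection{Step 3: the normal form}
After a translation and a congruence, we may assume $x^*=0$ and $G(0)=I$. Put $N=I-G$, so that $N(0)=0$ and $I\in\mc A$. Since $-G(x)$ lies in the closure of $\Omega$, \eqref{cone} gives
\begin{equation}\label{pos}
\langle Y,N(x)\rangle\ge0\qquad(x\in\re^n,\ Y\in\mc A,\ Y\succeq0).
\end{equation}
The group $\Gamma$ preserves $-I+\mc L$. So each $(\xi,Z,H)\in\mathfrak g$ satisfies $Z\bullet\mc L\subseteq\mc L$ and $l:=H-Z-Z^T\in\mc L$. Equation \eqref{lie} becomes
\begin{equation}\label{eqv}
\nabla N(x)[\xi(x)]=Z\bullet N(x)+l .
\end{equation}

\begin{lem}\label{lm:tri}
There is a Cholesky algebra $\mc T$ with $\{Z+Z^T:Z\in\mc T\}=\mc A$, and there are affine solutions $\xi_{Z,l}$ of \eqref{eqv} for all $(Z,l)\in\mc T\times\mc L$, such that:
\begin{itemize}
\item[(i)] Viewed as $(n+1)$-by-$(n+1)$ matrices, the $\xi_{Z,l}$ form a triangularizable representation of the Lie algebra $\mc T\times\mc L$ with bracket
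\[
[(Z,l),(Z',l')]=([Z,Z'],\,Z\bullet l'-Z'\bullet l).
\]
\item[(ii)] Each $\xi_{Z,0}$ is linear, say $\xi_{Z,0}(x)=\rho(Z)x$, and $\rho(I)$ has positive eigenvalues.
\item[(iii)] For the projections of Lemma~\ref{lm:block}, $\rho(E_1),\dots,\rho(E_r)$ are simultaneously diagonalizable over $\re$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Write $\Gamma^0=T\cdot C$ as in (G1). By averaging, $C$ fixes a point of the convex set $\Omega$. So $T$ is transitive on $\Omega$, and the map $(\xi,Z,H)\mapsto H$ from its Lie algebra $\mathfrak t$ to $\mc S$ is onto. An element of the kernel has real eigenvalues and generates a bounded group, by Lemma~\ref{lm:trans}. So the kernel is zero.

Let $\mc T$ be the set of all $Z$ occurring in $\mathfrak t$. By Gram-Schmidt, it is upper triangular in an orthonormal basis. It satisfies $Z^TY+YZ\in\mc A$ for $Y\in\mc A$, and in particular $Z+Z^T\in\mc A$. Thus $H=(Z+Z^T)+l$ is the decomposition of $H$ in $\mc A\oplus\mc L$. Since $H$ is arbitrary and $Z+Z^T$ determines $Z$, both $\mc T\to\mc A$ and $\mathfrak t\to\mc T\times\mc L$ are bijective. As $I\in\mc A$, we get $I\in\mc T$. In the coordinate $B'=B+I$, the algebra $\mathfrak t$ acts on $\mc S$ by $B'\mapsto Z\bullet B'+l$, which gives the stated bracket.

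(ii) The affine map $\gamma=\exp(-\xi_{I,0})$ satisfies $N(\gamma x)=e^{-2}N(x)$. So it maps $K=\{N\preceq I\}$ into the interior of $K$. It is therefore a strict contraction for the norm whose unit ball is the convex hull of $K-K$. It maps the compact set $N^{-1}(0)$ onto itself, so
\begin{equation}\label{zero}
N^{-1}(0)=\{0\}.
\end{equation}
The flow of each $\xi_{Z,0}$ preserves this set, so $\xi_{Z,0}$ is linear. The eigenvalues of $\rho(I)$ are real by (i), and positive because $\gamma$ is a contraction.

(iii) The element $(\xi_{E_i,0},E_i,2E_i)$ acts semisimply on $\re^m$ and on $\mc S\oplus\re$. By (G2), its nilpotent part is an element $(\nu,0,0)\in\mathfrak g$. This lies in the Lie algebra of the compact stabilizer, so $\nu=0$. The $\rho(E_i)$ commute and have real eigenvalues by (i).
\end{proof}

A common eigenvector of the $\rho(E_i)$ has a \emph{weight} $w\in\re^r$, whose entries are its eigenvalues. Its \emph{total weight} $\sum_iw_i$ is positive. We use coordinates given by a basis of such vectors, so each monomial has a weight. Let $\varepsilon_i$ be the $i$th unit vector of $\re^r$. By \eqref{eqv}, the entries of $N$ have total weight $2$, and
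\[
q_i:=\tr(E_iN)\quad\text{has weight } 2\varepsilon_i .
\]

\begin{lem}\label{lm:split}
The space $\mc V=\ker\nabla N(0)$ is $\rho$-invariant. A polynomial change of variables $\mc L\times\mc V\to\re^n$ turns $G$ into $I+l-N(v)$. Moreover, $\tr N(v)>0$ for $0\ne v\in\mc V$, and the range of $\nabla N(0)$ is $\mc L$.
\end{lem}

\begin{proof}
Put $D=\nabla N(0)$. By \eqref{pos} and $N(0)=0$, the range of $D$ lies in $\mc L$. By \eqref{eqv}, $D\,\xi_{0,l}(0)=l$ and $D\rho(Z)x=Z\bullet Dx$. So the range is $\mc L$, the space $\mc V$ is invariant, and the vectors $\xi_{0,l}(0)$ form a complement of $\mc V$.

We have $[(I,0),(0,l)]=(0,2l)$. Hence $\xi_{0,l}$ is a commutator of triangular matrices, and it is nilpotent. So $\gamma_l=\exp\xi_{0,l}$ is polynomial in $l$. It satisfies
\[
N(\gamma_lx)=N(x)+l,\qquad e^{t\rho(I)}\gamma_l=\gamma_{e^{2t}l}\,e^{t\rho(I)} .
\]
Give $\mc L$ total weight $2$. The map $(l,v)\mapsto\gamma_{-l}v$ preserves total weights and has an invertible linear part. It is the required change of variables.

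Suppose $v\in\mc V$ and $\tr N(v)=0$. By \eqref{pos} for $Y$ near $I$, the matrix $l=N(v)$ lies in $\mc L$. Then $\gamma_{-l}v=0$ by \eqref{zero}, so $(l,v)=(0,0)$.
\end{proof}

\begin{lem}\label{lm:weights}
Let $V_i\subseteq\mc V$ be the space of weight $\varepsilon_i$. Let $W_i\subseteq\mc V$ be the sum of the spaces of weights $\frac2k\varepsilon_i$, $k>2$. Then:
\begin{itemize}
\item[(i)] $\mc V=\bigoplus_i(V_i\oplus W_i)$. On $\mc V$, the polynomial $q_i$ depends only on the component in $V_i\oplus W_i$, and it is positive definite there.
\item[(ii)] For $Z\in\mc T_{ij}$ with $i\ne j$, the map $\rho(Z)$ sends $V_j$ into $V_i$ and kills all other weight spaces of $\mc V$.
\item[(iii)] If $j$ is not initial, then $W_j=0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $0\ne v\in\mc V$ have weight $w$. Since $\sum_iq_i=\tr N$, some $q_i(tv)$ is a nonzero polynomial in $t$. If $t^k$ occurs in it, then $kw=2\varepsilon_i$. Here $k\ge2$, because $N$ has no constant or linear terms on $\mc V$. This gives the decomposition. A monomial of weight $2\varepsilon_i$ can only involve coordinates of $V_i\oplus W_i$. On that space, $q_i=\tr N$.

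(ii) The map $\rho(Z)$ adds $\varepsilon_i-\varepsilon_j$ to weights. Every weight of $\mc V$ has the form $a\varepsilon_k$ with $0<a\le1$. Among such vectors, only $\varepsilon_j$ is sent to another one.

(iii) Choose $0\ne Z\in\mc T_{ij}$ with $i\neq j$, and put $Y=Z+Z^T$. Since $Z^2=0$, we have $Z^TY+YZ=2Z^TZ$. This matrix lies in $E_j\mc AE_j$, so it equals $cE_j$ with $c>0$. By \eqref{eqv},
\[
\langle Y,\nabla N(v)[\rho(Z)v]\rangle=\langle Y,Z\bullet N(v)\rangle=c\,q_j(v).
\]
For $v\in W_j$ the left side vanishes by (ii). So $v=0$ by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
Write $v=(y,s)$ with $y_i\in V_i$ and $s_i\in W_i$. Call a polynomial map $M:\mc V\to\mc S$ \emph{equivariant} if
\[
\nabla M(v)[\rho(Z)v]=Z\bullet M(v)\qquad(Z\in\mc T).
\]
By Lemma~\ref{lm:split}, we may assume $G=I+l-N(y,s)$, where $N$ is equivariant.

Because of its weight, $q_i$ has degree at most two in $y_i$, and its quadratic part in $y_i$ is a positive definite form $\beta_i$ with constant coefficients. Completing the square gives
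\[
q_i=\beta_i\big(y_i+p_i(s_i)\big)+(\tr E_i)\,F_i(s_i).
\]
Here $p_i:W_i\to V_i$ has weight $\varepsilon_i$, and $F_i$ is positive definite of weight $2\varepsilon_i$. By Lemma~\ref{lm:weights}(iii), both vanish unless $i$ is initial. So (b) holds.

The substitution $(y,s)\mapsto(y-p(s),s)$ preserves weights, so it commutes with the flows of the $\rho(E_i)$. It also commutes with the flow of $\rho(Z)$ for $0\neq Z\in\mc T_{ij}$, $i\ne j$. Indeed, that flow fixes $s$ and adds a linear function of $y_j$ to $y_i$, while $p_j=0$ because $j$ is not initial. After this substitution, $N$ is still equivariant and $p=0$.

Put $Q(y)=N(y,0)$. It has total weight $2$ in variables of total weight $1$, so it is a homogeneous quadratic map. The subspace $s=0$ is $\rho$-invariant, so (a) holds. Each map $F_i(s_i)E_i$ is equivariant. For $Z=E_k$ this follows from its weight. For $Z\in\mc T_{kj}$ with $k\ne j$, both sides vanish, since $\rho(Z)$ does not move $s$, and $ZE_i=0$ when $i$ is initial.

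Hence
\[
\Delta=N-Q-\sum_iF_iE_i
\]
is equivariant, and $\tr\Delta=0$. For every $Z\in\mc T$, we get
\[
\langle Z+Z^T,\Delta(v)\rangle=\tr\big(Z\bullet\Delta(v)\big)=\tr\big(\nabla\Delta(v)[\rho(Z)v]\big)=0 .
\]
So $\Delta$ takes values in $\mc L$. The substitution $l\mapsto l+\Delta(y,s)$ turns $G$ into \eqref{normal}.

Conversely, let $G$ be a normal form. The origin is feasible. The inequality $\tr G\ge0$ bounds $(y,s)$, and then $0\preceq G\preceq mI$ bounds $l$. Write $H\in\mc S$ as $Z+Z^T+l'$, with $Z\in\mc T$ and $l'\in\mc L$. For initial $i$, let $ZE_i=z_iE_i$ and $\nabla F_i(s_i)^TD_is_i=F_i(s_i)$. Then \eqref{dual} holds with this $Z$ and the affine field
\[
\xi(l,y,s)=\big(l'-Z\bullet l,\ -\rho(Z)y,\ (-2z_iD_is_i)_i\big).\qedhere
\]
\end{proof}

\section{Linear matrix inequalities}\label{sc:lmi}

For linear constraints, no nonlinear change of variables is needed. For a square matrix $W$, let $\low(W)$ be the symmetric matrix that agrees with $W$ on and below the diagonal.

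\begin{theorem}\label{th:lmi}
Let $G(x)=A_0+x_1A_1+\dots+x_nA_n$ be strictly feasible, with $K$ compact. Put $\mc L=\operatorname{span}\{A_1,\dots,A_n\}$ and $\mc A=\mc L^\perp$. The following are equivalent:
\begin{itemize}
\item[(i)] $G$ has an LME of Euler type.
\item[(ii)] The congruences by elements of $\mc M$ that preserve $\mc A$ act transitively on $\mc A_{++}$.
\item[(iii)] After a congruence, $G(\re^n)=I+\mc L$ and $\mc A=\{Z+Z^T:Z\in\mc T\}$ for a Cholesky algebra $\mc T$.
\end{itemize}
In the situation of (iii), use a basis in which $\mc T$ is upper triangular and which is orthonormal. Write the problem as the minimization of $f(X)$ over $X\in I+\mc L$, $X\succeq0$, where $f$ is a polynomial on $\mc S$. Let $\Pi$ be the orthogonal projection onto $\mc A$. Then an LME is
\begin{equation}\label{formula}
\boxed{\ \Theta(X)=\nabla f(X)-\Pi\big(\low(X\,\nabla f(X))\big).\ }
\end{equation}
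\end{theorem}

\begin{proof}
Assume (i). By the last assertion of Lemma~\ref{lm:split}, $\mc L$ is the subspace of Theorem~\ref{th:rigid}. So (ii) follows from that theorem, and (iii) from Lemma~\ref{lm:tri}. The $A_i$ with $i\geq1$ are linearly independent, as $K$ is compact. So (iii) says that $G$ is equivalent to the normal form $I+l$, which implies (i).

Assume (ii). For $B\in\Omega$, let $X_B$ maximize the determinant over the positive semidefinite matrices in $A_0+B+\mc L$. This set is compact, because $\mc L$ contains no nonzero positive semidefinite matrix. Then $X_B^{-1}\in\mc A_{++}$. Choose $U$ with $U^T\mc AU=\mc A$ and $U^TX_B^{-1}U=X_0^{-1}$. Then $U(X_0+\mc L)U^T=X_B+\mc L$, so $G+B$ is equivalent to $G$. Theorem~\ref{th:rigid} gives (i).

It remains to prove \eqref{formula}. The KKT equations say that $Y=\nabla f(X)-\Lambda$ lies in $\mc A$ and $X\Lambda=0$. So $X\nabla f(X)=XY$. For $Z\in\mc T$, triangularity and \eqref{chol} give
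\begin{align*}
\langle Z+Z^T,\low(XY)\rangle&=2\tr(ZXY)=\langle X,\,Z^TY+YZ\rangle\\
&=\langle I,\,Z^TY+YZ\rangle=\langle Z+Z^T,Y\rangle .
\end{align*}
Hence $\Pi(\low(XY))=Y$.
\end{proof}

Condition (ii) does not involve $A_0$. The choice $\mc A=\re I$ gives the simplex and the density matrices. Diagonal $\mc A$ gives the correlation matrices. The space of all $Y\otimes I$ with $Y$ Hermitian gives the measurements and channels of \cite{CGW}. These cones are all self-dual. By the realization theorem of \cite{Ishi}, every homogeneous cone without lines gives a constraint to which \eqref{formula} applies.

\begin{cor}\label{co:graph}
\begin{itemize}
\item[(i)] The facet inequalities of a full-dimensional polytope satisfy \eqref{iden} with $\deg L_1\le1$ if and only if the polytope is affinely isomorphic to a product of simplices.
\item[(ii)] Consider the matrices $X\succeq0$ with prescribed entries on the diagonal and on the edges of a graph, and suppose one of them is positive definite. This constraint has an LME of Euler type if and only if the graph has no induced path or cycle on four vertices.
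\end{itemize}
\end{cor}

\begin{proof}
(i) Cholesky algebras of diagonal matrices are spanned by the indicator matrices of a partition. Apply Proposition~\ref{pr:L2} and Theorem~\ref{th:lmi}(iii).

(ii) Here $\mc A$ is the space of symmetric matrices supported on the diagonal and the edges. Let $\mc N_i$ be the closed neighborhood of vertex $i$. The Lie algebra
\[
\mathfrak h=\{Z:Z^TY+YZ\in\mc A\ \text{for all } Y\in\mc A\}
\]
contains the diagonal matrices, so it is spanned by matrix units. We have $e_ie_j^T\in\mathfrak h$ if and only if $\mc N_i\subseteq\mc N_j$.

If Theorem~\ref{th:lmi}(ii) holds, then $\{Z+Z^T:Z\in\mathfrak h\}=\mc A$. So adjacent vertices have nested closed neighborhoods. This is equivalent to the stated condition on the graph. Conversely, under that condition, order the vertices by increasing $|\mc N_i|$. The upper triangular elements of $\mathfrak h$ then form a Cholesky algebra for $\mc A$. Theorem~\ref{th:lmi} with $A_0=I$ gives its condition (ii), which is independent of the prescribed values.
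\end{proof}

These graphs are known to be the patterns of homogeneous sparse cones \cite{LM,TV}. By comparison, Qi \cite{Qi} proved nondegeneracy of the completion problem for the larger class of chordal graphs.

\section{Conclusions and discussions}\label{sc:dis}

On a compact feasible set, an LME of Euler type always comes from a homogeneous cone. Its existence forces a theorem of alternatives, the Archimedean property and the normal form \eqref{normal}. The exact criteria in the given coordinates are Theorems~\ref{th:rigid}(i) and \ref{th:lmi}. Theorem~\ref{th:normal} lists the constraints that occur up to polynomial changes of variables, and such changes can raise the degree of an LME.

Our results do not cover an affine $L_1$ with a nonconstant $L_2$ when the hypothesis of Proposition~\ref{pr:L2} fails. This case does occur. Let $g=1-x^Tx$ and
\[
G=\begin{bmatrix}1&g\\ g&g+g^2\end{bmatrix}
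=\begin{bmatrix}1&0\\ g&1\end{bmatrix}
\begin{bmatrix}1&0\\ 0&g\end{bmatrix}
\begin{bmatrix}1&g\\ 0&1\end{bmatrix}.
\]
The matrices $Z(x)\bullet G$ are the symmetric matrix polynomials whose $(2,2)$ entry is divisible by $g$. So \eqref{dual} is solvable with $\xi=-H_{22}\,x/2$. For constant $Z$ and $H=e_2e_2^T$, however, comparing entries forces $\xi^T\nabla g=1$, which fails at $x=0$. We do not know whether this can happen for a linear matrix inequality with a compact feasible set. Unbounded feasible sets and nonlinear equality constraints also remain to be studied.

\begin{thebibliography}{99}

\bibitem{AGH} L.~Andersson, G.~Galloway and R.~Howard, The cosmological time function, \emph{Classical Quantum Gravity} 15 (1998), 309--322.

\bibitem{Borel} A.~Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.

\bibitem{Chua} C.~B.~Chua, Relating homogeneous cones and positive definite cones via T-algebras, \emph{SIAM J. Optim.} 14 (2003), 500--506.

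\bibitem{CGW} B.~Coutts, M.~Girard and J.~Watrous, Certifying optimality for convex quantum channel optimization problems, arXiv:1810.13295.

\bibitem{HNWX} L.~Huang, J.~Nie, J.~Wang and L.~Xie, Lagrange multiplier expressions for matrix polynomial optimization and tight relaxations, arXiv:2506.12579.

\bibitem{Ishi} H.~Ishi, Matrix realization of a homogeneous cone, in \emph{Geometric Science of Information}, Lecture Notes in Comput. Sci. 9389, Springer, 2015, 248--256.

\bibitem{LM} G.~Letac and H.~Massam, Wishart distributions for decomposable graphs, \emph{Ann. Statist.} 35 (2007), 1278--1323.

\bibitem{Nie} J.~Nie, Tight relaxations for polynomial optimization and Lagrange multiplier expressions, \emph{Math. Program.} 178 (2019), 1--37.

\bibitem{Qi} H.~Qi, Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming, \emph{Linear Algebra Appl.} 430 (2009), 1151--1164.

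\bibitem{Saito} K.~Saito, Quasihomogene isolierte Singularit\"aten von Hyperfl\"achen, \emph{Invent. Math.} 14 (1971), 123--142.

\bibitem{Sch} K.~Schm\"udgen, The $K$-moment problem for compact semi-algebraic sets, \emph{Math. Ann.} 289 (1991), 203--206.

\bibitem{TV} L.~Tun\c{c}el and L.~Vandenberghe, Linear optimization over homogeneous matrix cones, \emph{Acta Numer.} 32 (2023), 675--747.

\bibitem{Vin61} E.~B.~Vinberg, The Morozov-Borel theorem for real Lie groups, \emph{Soviet Math. Dokl.} 2 (1961), 1416--1419.

\bibitem{Vin63} E.~B.~Vinberg, The theory of convex homogeneous cones, \emph{Trans. Moscow Math. Soc.} 12 (1963), 340--403.

\end{thebibliography}

\end{document}
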